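# The Exact Minimax Risk of Kernel Learning on Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regularized kernel learning on a graph with $m$ nodes and $n$ labels has excess test loss of order $\gamma\sqrt{R/n}$. Here $\gamma$ is the Lipschitz constant of the loss, and $R$ is the complexity that Johnson and Zhang use to design kernels. We find the worst case, including its constant. If nodes are labeled independently, it is $\frac{\gamma}{2}\sqrt{R\,(1/n+1/(m-n))}$ for $n\le m/2$, and it stays at $\gamma\sqrt{R/m}$ for $n\ge m/2$. For the absolute loss, no learner that predicts within the range of the kernel has an asymptotically better guarantee. For i.i.d. data, the minimax constant of linear prediction is therefore $1/2$, half of the standard guarantee for stochastic gradient descent. The upper bound rests on a reverse Efron–Stein inequality for convex learning. The lower bound rests on random codes just above capacity.**

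***Index Terms*—Kernel design, Minimax risk, Stability, Transductive learning**

## I. Introduction

Kernels are often compared through learning bounds. Johnson and Zhang [9] take this approach on a graph with $m$ nodes and kernel matrix $K$. They measure a target $f\in\mathbb R^m$ by
$$R(f,K)=\operatorname{tr}(K/m)\,f^TK^{-1}f,$$
bound the excess test loss in terms of this quantity, and choose the spectrum of $K$ to minimize it. With $n$ labels and a convex $\gamma$-Lipschitz loss, their Theorem 5.1 gives $\gamma\sqrt{2R/n}$ after tuning. Their Corollary 5.1 states half of this, $\gamma\sqrt{R/(2n)}$. The smaller figure does not follow from the theorem, and it is even below the guarantee of stochastic gradient descent. This raises the question of how much loss a given value of $R$ really permits.

We show that the answer is $\gamma\sqrt{c(n/m)R/n}$, where
$$c(\rho)=\max_{0\le t\le1}\,[\,t-(1-\rho)t^2\,]=\begin{cases}\dfrac1{4(1-\rho)},&\rho\le1/2,\\[2mm] \rho,&\rho\ge1/2.\end{cases}\tag{1}$$
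When nodes are labeled independently with probability $n/m$, the standard regularized method satisfies this bound on every graph (Theorem 4.1). When exactly $n$ nodes are labeled, it does so up to a factor $1+o(1)$, provided that a vanishing fraction of the labels is discarded at random. Conversely, no learner whose predictions lie in the range of $K$ achieves a smaller constant (Theorem 5.1). This class contains the spectral designs in Figure 1 of [9], even if the shrinkage factors depend on the observed labels.

In particular, the worst case stops improving once half of the graph is labeled. Under independent labeling, the constant printed in [9] is valid precisely when $n\le m/2$. For i.i.d. data, the minimax constant is $1/2$ (Corollary 5.1).

The order $\sqrt{R/n}$ is classical. It follows from stability [3], [13], [18] or from Rademacher complexity [2], and transductive forms of these tools appear in [4], [6], [17]. The smallest constant that we know to have been proved for i.i.d. data is $1$, obtained by averaging gradient iterates [12]. That constant is exactly optimal for online regret [1], so a better worst-case regret bound cannot lower it. Our improvement comes from the variance of the learned function. This variance enters the stability argument with a favorable sign, and we show that it must be large whenever the method is unstable.

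Section II fixes the setting. Section III proves the variance inequality, and Section IV derives the learning bound from it. Section V contains the minimax lower bound. Section VI gives examples and discusses kernel design. A lemma on random codes is proved in the Appendix.

## II. Kernel Learning on Graphs

Let $K$ be a positive semi-definite $m\times m$ matrix, and let $Y_1,\dots,Y_m$ be arbitrary labels. The loss $L(p,y)$ is convex and $\gamma$-Lipschitz in $p$. We write
$$\ell_i(p)=L(p,Y_i),\qquad \bar L(f)=\frac1m\sum_{i=1}^m\ell_i(f_i).$$
Given the labels on a set $S$, the method studied in [9] computes
$$\hat f(S)=\arg\min_{f\in\mathbb R^m}\Big[\frac1n\sum_{i\in S}\ell_i(f_i)+\lambda f^TK^{-1}f\Big].\tag{2}$$
If $K$ is singular, $f^TK^{-1}f$ is defined by the pseudo-inverse on the range of $K$, and is $+\infty$ elsewhere.

Choose feature vectors with $K_{ij}=x_i^Tx_j$. Then $f^TK^{-1}f$ is the least $\|u\|^2$ such that $f_i=u^Tx_i$ for all $i$. Hence $\hat f_i(S)=w(S)^Tx_i$, where
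$$w(S)=\arg\min_w\Big[\sum_{i\in S}\ell_i(w^Tx_i)+\frac{\|w\|^2}{2\eta}\Big],\qquad \eta=\frac1{2\lambda n}.\tag{3}$$

Let $0<n<m$ and $\rho=n/m$. We consider two ways of drawing $S$.

- *Independent labeling:* each node belongs to $S$ independently with probability $\rho$. Here $n$ is the expected number of labels and need not be an integer.
- *Uniform labeling:* $S$ is a uniformly random set of size $n$, as in [9].

In both cases the test loss of a learner with output $\hat f$ is
$$\mathrm{err}=\frac1{m-n}\,\mathbf E\sum_{j\notin S}\ell_j(\hat f_j).$$
Under independent labeling, the test loss of (2) can be written as
$$\mathrm{err}=\frac1m\sum_{j=1}^m\mathbf E\,\ell_j\big(\hat f_j(S\setminus\{j\})\big).\tag{4}$$

It suffices to prove our upper bounds for differentiable losses. Indeed, the average of $\ell_i$ over $[p-\epsilon,p+\epsilon]$ is convex, differentiable, $\gamma$-Lipschitz, and within $\gamma\epsilon$ of $\ell_i(p)$. By strong convexity, the finitely many solutions (3) converge as $\epsilon\to0$.

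## III. A Reverse Efron–Stein Inequality

The effect of a label on the prediction at its own node is
$$\delta_i(S)=\hat f_i(S\cup\{i\})-\hat f_i(S\setminus\{i\}).$$
For a differentiable loss, define at every node, labeled or not,
$$g_i(S)=-\ell_i'(\hat f_i(S)),\qquad \sigma_i(S)=\begin{cases}+1,&g_i(S)\ge0,\\-1,&g_i(S)<0.\end{cases}$$
Thus $\sigma_i$ is the direction in which label $i$ pulls. The optimality condition for (3) is
$$w(S)=\eta\sum_{i\in S}g_i(S)x_i.\tag{5}$$

*Lemma 3.1:* Let the loss be differentiable.

(a) If $S\ne S'$, then $\sigma_i(S)=\sigma_i(S')$ for some $i$ in the symmetric difference of $S$ and $S'$.

(b) For all $S$ and $i$, we have $0\le\sigma_i(S)\delta_i(S)\le\eta\gamma K_{ii}$.

*Proof:* Let $\Delta=w(S')-w(S)$. If $\Delta=0$, all signs agree, so assume $\Delta\neq0$. Since $\ell_i'$ is nondecreasing,
$$g_i(S')\,x_i^T\Delta\le g_i(S)\,x_i^T\Delta\qquad\text{for every }i.\tag{6}$$
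Use (5) for both sets, and apply (6) on $S\cap S'$. This gives
$$0<\frac{\|\Delta\|^2}{\eta}\le\sum_{i\in S'\setminus S}g_i(S')\,x_i^T\Delta-\sum_{i\in S\setminus S'}g_i(S)\,x_i^T\Delta.\tag{7}$$
So for some $i$ in the symmetric difference, either the left side of (6) is positive or the right side is negative. In either case $g_i(S)$ and $g_i(S')$ have the same strict sign, which proves (a).

For (b), take the two sets $S\setminus\{i\}$ and $S\cup\{i\}$, so that $\delta_i=x_i^T\Delta$. If $\Delta\ne0$, then (7) shows that both sides of (6) are positive and that $\|\Delta\|\le\eta\gamma\|x_i\|$. ■

Property (a) says that the signs form a unique sink orientation of the cube [15]. Such orientations are known to arise from complementarity problems and strictly convex programs [7], [14]. The agreement of in-sample and leave-one-out signs is used for quantile regression in [8], and the upper bound in (b) is the stability estimate of [18].

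We use (a) to show that the signs are orthogonal once they are multiplied by the sampling noise. A similar cancellation, for indicators of random hulls, appears in [10, Lemma 2.12].

*Theorem 3.1 (Instability Forces Variance):* Under independent labeling, let $\bar\delta_i=\mathbf E|\delta_i(S)|$. Then
$$\mathbf E\|w(S)-\mathbf Ew(S)\|^2\ \ge\ \rho(1-\rho)\sum_{i:K_{ii}>0}\frac{\bar\delta_i^{\,2}}{K_{ii}}.\tag{8}$$

*Proof:* Assume that the loss is differentiable. Let $\chi_i$ be the indicator of $i\in S$, and put $\xi_i=(\chi_i-\rho)\sigma_i(S)$. By Lemma 3.1(a), $\sigma_i$ does not depend on $\chi_i$. Hence $\mathbf E\xi_i=0$ and $\mathbf E\xi_i^2=\rho(1-\rho)$.

Let $i\ne j$, and condition on $T=S\setminus\{i,j\}$. Apply Lemma 3.1(a) to $T\cup\{i\}$ and $T\cup\{j\}$. One of the two signs, say $\sigma_i$, agrees on these sets. Since $\sigma_i$ does not depend on $\chi_i$, it is then constant over all four values of $(\chi_i,\chi_j)$. So $\xi_i\sigma_j$ is a function of $\chi_i$ alone, and averaging over $\chi_j$ gives $\mathbf E[\xi_i\xi_j\mid T]=0$.

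The random vectors $\xi_ix_i$ are therefore centered and mutually orthogonal, with $\mathbf E\|\xi_ix_i\|^2=\rho(1-\rho)K_{ii}$. Averaging over $\chi_i$ and using Lemma 3.1(b), we get
$$\mathbf E\big[\xi_i\,x_i^T(w(S)-\mathbf Ew(S))\big]=\rho(1-\rho)\,\mathbf E[\sigma_i\delta_i]=\rho(1-\rho)\bar\delta_i.$$
Bessel's inequality now gives (8). ■

The Efron–Stein inequality bounds the same variance from above by $\rho(1-\rho)\sum_i\mathbf E\|w(S\cup\{i\})-w(S\setminus\{i\})\|^2$. For an arbitrary function of $S$, (8) holds with $\mathbf E\delta_i$ in place of $\mathbf E|\delta_i|$, and the parity function shows that the absolute value cannot be inserted. Convexity is what allows it here.

## IV. Generalization Analysis

### A. Independent labeling

*Theorem 4.1:* Under independent labeling, method (2) satisfies, for every $\lambda>0$ and $f\in\mathbb R^m$,
$$\mathrm{err}\le\bar L(f)+\frac\lambda2\,f^TK^{-1}f+c(\rho)\,\frac{\gamma^2\operatorname{tr}(K)}{2\lambda nm}.\tag{9}$$

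*Proof:* Assume that the loss is differentiable and that $f_i=u^Tx_i$ with $\|u\|^2=f^TK^{-1}f$. Write $w=w(S)$, $\bar w=\mathbf Ew$ and $\mathcal V=\mathbf E\|w-\bar w\|^2$. By convexity and (5),
$$\sum_{i\in S}\big[\ell_i(\hat f_i(S))-\ell_i(f_i)\big]\le\sum_{i\in S}g_i(S)\,x_i^T(u-w)=\frac{w^T(u-w)}\eta.$$
We have $\mathbf E\,w^T(u-w)=\bar w^T(u-\bar w)-\mathcal V\le\|u\|^2/4-\mathcal V$. Taking expectations and dividing by $\rho$ therefore gives
$$\sum_{i=1}^m\big[\mathbf E\,\ell_i(\hat f_i(S\cup\{i\}))-\ell_i(f_i)\big]\le\frac{\|u\|^2}{4\eta\rho}-\frac{\mathcal V}{\eta\rho}.$$
Replacing $S\cup\{i\}$ by $S\setminus\{i\}$ raises the $i$-th term by at most $\gamma\bar\delta_i$. By (4) and Theorem 3.1,
$$m\,(\mathrm{err}-\bar L(f))\le\frac{\|u\|^2}{4\eta\rho}+\sum_{i:K_{ii}>0}\Big[\gamma\bar\delta_i-\frac{(1-\rho)\bar\delta_i^{\,2}}{\eta K_{ii}}\Big].$$
By Lemma 3.1(b), $\bar\delta_i=t_i\eta\gamma K_{ii}$ with $t_i\in[0,1]$. The $i$-th bracket is then $\eta\gamma^2K_{ii}[t_i-(1-\rho)t_i^2]$, which is at most $c(\rho)\eta\gamma^2K_{ii}$. Divide by $m$ and substitute $\eta=1/(2\lambda n)$. ■

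Compared with [9, Theorem 5.1], the regularization term is halved and the trace term is multiplied by $c(\rho)\in(1/4,1)$. Balancing the two terms gives the following.

*Corollary 4.1:* Let $K\neq0$, $R_0>0$ and $\lambda=\gamma\operatorname{tr}(K/m)\sqrt{c(\rho)/(nR_0)}$. Under independent labeling, every $f$ with $R(f,K)\le R_0$ satisfies
$$\mathrm{err}-\bar L(f)\le\gamma\sqrt{\frac{c(\rho)R_0}{n}}=\begin{cases}\dfrac\gamma2\sqrt{R_0\Big(\dfrac1n+\dfrac1{m-n}\Big)},&n\le m/2,\\[3mm]\gamma\sqrt{R_0/m},&n\ge m/2.\end{cases}$$

### B. A fixed number of labels

Theorem 3.1 uses independence. Under uniform labeling we recover it by discarding a few labels. Let $n\ge2$ and $\nu=n-n^{2/3}$. The *thinned method* draws $N\sim\mathrm{Bin}(m-1,\nu/m)$. It keeps a uniformly random $N$-subset of $S$ if $N\le n$, and keeps nothing otherwise. It then solves (2) on the kept nodes, with $\nu$ in place of $n$.

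*Proposition 4.1:* Let $\epsilon_n=n\exp(-n^{1/3}/2)$. Under uniform labeling, the thinned method satisfies
$$\mathrm{err}\le\bar L(f)+\frac\lambda2f^TK^{-1}f+\big(c(\rho)+\epsilon_n\big)\frac{\gamma^2\operatorname{tr}(K)}{2\lambda\nu m}.$$
With a suitable $\lambda$, it therefore attains the bound of Corollary 4.1 up to a factor that tends to $1$ as $n\to\infty$, uniformly in $m$.

*Proof:* Let $\eta=1/(2\lambda\nu)$. Let $t_r$ be the expected loss at a uniformly random node $j$ when (3) is trained on a uniformly random $r$-subset of the other nodes. By (4), $\mathbf Et_N$ is the test loss under independent labeling with probability $\nu/m$. Theorem 4.1 bounds it, and $c(\nu/m)\le c(\rho)$.

The thinned method has test loss $\mathbf Et_N+\mathbf E[(t_0-t_N)1_{N>n}]$. From (5) and $|K_{ij}|\le(K_{ii}+K_{jj})/2$, we get $|t_0-t_r|\le r\eta\gamma^2\operatorname{tr}(K/m)$. Finally, by the Chernoff bound,
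$$\mathbf E[N1_{N>n}]\le\nu\,\mathbf P\big(\mathrm{Bin}(m-2,\nu/m)\ge n\big)\le n\,e^{-(n-\nu)^2/(2n)}=\epsilon_n.\qquad■$$

## V. Minimax Analysis

In this section $L(p,y)=|p-y|$, so $\gamma=1$. A *kernel learner* is any rule, possibly randomized, that maps $K$, $S$ and the labels on $S$ to a vector in the range of $K$. The norm of its output is not restricted. Define
$$\mathcal M(m,n,R_0)=\inf_{\text{kernel learners}}\ \ \sup_{K,\,Y,\,f:\ R(f,K)\le R_0}\ \big[\mathrm{err}-\bar L(f)\big].$$

*Theorem 5.1 (Minimax Risk):* Under either labeling model, as $n\to\infty$, uniformly in $m>n$ and $R_0>0$,
$$\mathcal M(m,n,R_0)=(1+o(1))\sqrt{c(n/m)\,R_0/n}.$$
Under independent labeling with $n\ge m/2$, we have exactly $\mathcal M(m,n,R_0)=\sqrt{R_0/m}$. This equality also holds if the learner may output arbitrary vectors.

Section IV supplies the upper bounds. For the lower bound when $n\ge m/2$, take $K=I$ and $f=Y$, with independent uniform labels $\pm\sqrt{R_0/m}$. Then $R(f,K)=R_0$, and any prediction at an unlabeled node has expected loss at least $\sqrt{R_0/m}$. It remains to treat $n\le m/2$.

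### A. A hard graph

We need a target that is hard to estimate, together with a constraint that prevents the learner from gaining by rescaling its estimate. A spherical code provides both.

*Lemma 5.1:* For every $\epsilon>0$, there are $d$ and unit vectors $\theta_1,\dots,\theta_Q$ spanning $\mathbb R^d$ with the following property. Let $J$ be uniform on $\{1,\dots,Q\}$, let $Z=\theta_J+G$ with an independent $G\sim N(0,I/d)$, and let $h(z)=\max_l|\theta_l^Tz|$. Then
$$\mathbf E\big\|\mathbf E[\theta_J\mid Z]-Z/2\big\|\le\epsilon,\qquad \mathbf E\,h(Z)\le1+\epsilon.$$

Fix $\epsilon$ and such a code. Its symmetric convex hull $P$ lies in the unit ball and has support function $h$. Write
$$P=\{w:\ |z_s^Tw|\le1,\ s=1,\dots,q\}.$$
Below, $n\to\infty$ along an arbitrary sequence with $m\ge2n$. Implied constants may depend on the code. Put
$$b=\lfloor m/\sqrt n\rfloor,\qquad v=\rho(1-\rho)b,\qquad a=\sqrt{vd}/\rho,$$
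$$M=\lfloor(m-db)/(2q)\rfloor,\qquad\tau=2db/M.$$
Then $v\to\infty$, $b/m\to0$, $a\ge\sqrt{db}$ and $a=o(b)$. The graph has three kinds of nodes, all with features in $\mathbb R^d$.

- *Signal nodes.* For each $j\le d$ there is a block of $b$ nodes whose feature is the basis vector $e_j$. Draw $J$ uniformly. Round $a\theta_J$ to a nearest integer vector $\mu$ whose entries have the parity of $b$. In block $j$, give the label $+1$ to a uniformly random set of $b_j^+=(b+\mu_j)/2$ nodes, and the label $-1$ to the other $b_j^-=(b-\mu_j)/2$.
- *Anchor nodes.* For each $s\le q$ there are $2M$ nodes with feature $\tau z_s$. Half have label $\tau$ and half have label $-\tau$.
- *Remaining nodes.* These have feature $0$ and label $0$.

The kernel does not depend on $J$. The target is $f_i=\theta_J^Tx_i$, and it satisfies
$$R(f,K)\le R_1:=\operatorname{tr}(K/m)=(1+o(1))\,db/m.\tag{10}$$
For $|p|\le1$ and $y=\pm1$, we have $|p-y|=1-yp$. Since $\theta_J\in P$, it follows that
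$$m\bar L(f)=db-a+2\tau qM+O(1).\tag{11}$$

### B. Analysis

*Proof of the lower bound for $n\le m/2$:* Expectations now include the random labels. Let $N_j^\pm$ count the labeled nodes of block $j$ with label $\pm1$. Define $W\in\mathbb R^d$ by $W_j=(N_j^+-N_j^-)/(\rho a)$.

*Step 1: the observations are asymptotically Gaussian.* Condition on all the labels. Under independent labeling, the $N_j^\pm$ are independent binomials with means $\rho b_j^\pm$ and variances $(1+o(1))v/2$. Their standardized values converge to independent normals. The same is true under uniform labeling, because the joint laws of the $db$ indicators $\chi_i$ in the two models differ by $O(db/m)$ in total variation [5]. So $(J,W)$ converges in law to the pair $(J,Z)$ of Lemma 5.1. Moreover $\mathbf E\|W\|^2$ is bounded, since $N_j^+-N_j^-$ has conditional variance at most $2v$ in both models.

Let $\mathcal D$ denote everything the learner observes. In both models, the posterior of $J$ given $\mathcal D$ is proportional to
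$$\prod_{j=1}^d\binom{b_j^+}{N_j^+}\binom{b_j^-}{N_j^-}.$$
Since $b_j^++b_j^-=b$, this is proportional, as a function of $J$, to the product of the $\mathrm{Bin}(b_j^\pm,\rho)$ probabilities of the observed counts. Apply the de Moivre–Laplace local limit theorem together with the identity
$$\sum_\pm(N_j^\pm-\rho b_j^\pm)^2=\tfrac12(N_j^++N_j^--\rho b)^2+\tfrac12(N_j^+-N_j^--\rho\mu_j)^2.$$
The first term on the right does not involve $J$. Hence the posterior is proportional to $\exp(-d\|W-\theta_J\|^2/2)$, up to factors that tend to $1$ in probability. This is the posterior in Lemma 5.1, and it is continuous in $W$. By uniform integrability,
$$\mathbf E\big\|\mathbf E[\theta_J\mid\mathcal D]-W/2\big\|\le\epsilon+o(1),\qquad\mathbf E\,h(W)\le1+\epsilon+o(1).\tag{12}$$

*Step 2: the anchors confine the learner to $P$.* A kernel learner predicts $w^Tx_i$ for some $w\in\mathbb R^d$. Let $r=\max(1,\max_s|z_s^Tw|)$ and $w'=w/r\in P$. Then $\|w-w'\|\le r-1$. Replacing $w$ by $w'$ therefore raises the total loss on unlabeled signal nodes by at most $db\min(r-1,2)$.

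Let $U$ be the smallest number of unlabeled nodes among the $2q$ groups of $M$ identical anchors. Since $|p-1|+|p+1|=2\max(1,|p|)$, the loss of $w$ on unlabeled anchors is at least $2\tau U(q+r-1)$. Each group count has mean $(1-\rho)M\ge M/2$ and variance at most $M$. Thus
$$\mathbf EU\ge(1-\rho)M-O(\sqrt M),\qquad \mathbf P(U<M/4)=O(1/M).$$
When $U\ge M/4$, we have $2\tau U(r-1)\ge db(r-1)$, which pays for the replacement. The remaining errors are $O(\tau\sqrt M+b/M)=O(b/\sqrt m)=o(a)$.

The vector of block sums of the hidden signal labels is $\mu-\rho aW=a(\theta_J-\rho W)+O(1)$. Therefore
$$(m-n)\,\mathrm{err}\ge(1-\rho)(db+2\tau qM)-a\,\mathbf E\big[w'^T(\theta_J-\rho W)\big]-o(a).\tag{13}$$

*Step 3: the bound.* Since $w'\in P$ and $\rho\le1/2$, (12) gives
$$\begin{aligned}\mathbf E\big[w'^T(\theta_J-\rho W)\big]&=\mathbf E\big[w'^T(\mathbf E[\theta_J\mid\mathcal D]-W/2)\big]+(\tfrac12-\rho)\,\mathbf E[w'^TW]\\&\le\tfrac12-\rho+2\epsilon+o(1).\end{aligned}$$
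Subtract $1-\rho$ times (11) from (13), and use (10). We obtain
$$\mathrm{err}-\mathbf E\bar L(f)\ge\frac{a\,(\frac12-2\epsilon-o(1))}{m-n}=(1-4\epsilon-o(1))\sqrt{\frac{c(\rho)R_1}{n}}.\tag{14}$$
Some realization of the labels is at least as hard as the average. Multiplying the labels and the target by $\sqrt{R_0/R_1}$ replaces $R_1$ by $R_0$. Since $\epsilon$ is arbitrary, the theorem follows. ■

### C. Independent data

*Corollary 5.1:* Consider $n$ i.i.d. samples from a distribution on $\ell_2\times\mathbb R$ with $\mathbf E\|X\|^2\le\kappa$ and $\mathbf E|Y|<\infty$. Over all learners that output a vector $\hat w\in\ell_2$,
$$\inf_{\hat w}\ \sup\ \Big[\mathbf E|\hat w^TX-Y|-\inf_{\|u\|\le B}\mathbf E|u^TX-Y|\Big]=\Big(\frac12+o(1)\Big)B\sqrt{\frac\kappa n},$$
where the supremum is over all such distributions. The upper bound, multiplied by $\gamma$, holds for every convex $\gamma$-Lipschitz loss with $\mathbf E|L(0,Y)|<\infty$.

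*Proof:* For the upper bound, apply Proposition 4.1 to a graph of $m=n^2$ i.i.d. points with $f_i=u^TX_i$, and take expectations. The thinned method computes its weight vector from the labeled points alone. Since $c(1/n)\to1/4$, the choice $\lambda=\gamma\sqrt{\kappa/n}/(2B)$ gives the claim.

For the lower bound, sample uniformly from the hard graph with $m=n^4$. The $n$ training nodes and the test node are distinct with probability at least $1-n^{-2}$. Conditionally on this event, we are in the uniform labeling model. Losses are nonnegative, so the expected risk is at least $(1-n^{-2})\,\mathrm{err}$. For large $n$ we have $\bar L(f)\le2$, while the right side of (14) has order $n^{-3/4}$. Hence (14) also holds for the excess risk. Finally, rescale the features and labels to match $\kappa$ and $B$. ■

## VI. Examples and Kernel Design

### A. Input noise

For method (2) itself, a much simpler graph is extremal. It is an instance of the clusters-plus-noise picture in [9], with one cluster center and a separate orthogonal noise direction for each node.

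*Proposition 6.1:* Let $L$ be the hinge loss or the absolute loss. Let $f=Y=\mathbf 1$ and $K=I+\beta\mathbf 1\mathbf 1^T$, where $\beta=\max(1-2\rho,0)/n$. Under either labeling model and for every $\lambda$, method (2) satisfies
$$\mathrm{err}-\bar L(f)\ge(1+\beta)^{-1/2}\sqrt{c(\rho)R(f,K)/n}.$$

*Proof:* Here $\bar L(f)=0$ and $R(f,K)=(1+\beta)m/(1+\beta m)$. Suppose that $r\geq1$ nodes are labeled. By symmetry, $w(S)=\alpha\sum_{i\in S}x_i$. The fitted value $\alpha(1+\beta r)$ is at most $1$, since otherwise a smaller $\alpha$ would improve (3). The prediction at an unlabeled node is $\alpha\beta r$, so its loss is at least $1/(1+\beta r)$. This also holds for $r=0$.

It follows that $\mathrm{err}\ge1/(1+\beta n)$, using (4) and Jensen's inequality under independent labeling. This lower bound equals $1/(2-2\rho)$ for $\rho\le1/2$ and $1$ for $\rho\ge1/2$. In both cases it agrees with the claimed value. ■

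Thus Corollary 4.1 is tight within a factor $\sqrt{1+1/n}$ for every $n$ and $m$, even if $\lambda$ is tuned to the instance. Since $c(\rho)>1/2$ exactly when $\rho>1/2$, the constant in [9, Corollary 5.1] fails for $n>m/2$ in both models.

### B. What spectral design can gain

When $\rho<1/2$ in Proposition 6.1, keeping only the top eigenvector of $K$ lowers the complexity from about $n/(1-\rho)$ to $1$. The original kernel attains its bound, so the gain predicted by comparing bounds is a real gain.

On the other hand, a designed kernel $\bar K=m\sum_js_j\mu_jv_jv_j^T$, in the notation of [9], has its range inside that of $K$. Theorem 5.1 therefore covers every rule for choosing the $s_j$. No such rule improves the asymptotic worst-case guarantee in terms of $R(f,K)$, even by a constant factor. A better guarantee requires further assumptions, such as a noise model.

### C. Predictions outside the range of the kernel

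The hard graph of Section V has a singular kernel, and its analysis does not apply to learners that output arbitrary vectors. A simple example limits what they can gain. Let $\rho=1/(2k)$, where $k$ divides $m$, and use independent labeling. Split the nodes into blocks of size $k$ with orthonormal features. Give each block a common uniform label $\pm1$, and take $f=Y$.

Then $R(f,K)=m/k$, and every learner has expected absolute test loss at least $(1-\rho)^{k-1}$. The square of the ratio of this loss to the bound in Corollary 4.1 is $2(1-\frac1{2k})^{2k-1}\ge2/e$. For these values of $\rho$, arbitrary predictions can improve the constant by a factor of at most $\sqrt{e/2}<1.17$.

## VII. Conclusion

We determined the worst-case excess loss associated with the complexity $R(f,K)$. It decreases until half of the graph is labeled and is constant afterwards. Regularized kernel learning attains it, and no learner that predicts within the range of the kernel does asymptotically better. The upper bound comes from one structural fact: two labels cannot each reverse the direction in which the other pulls.

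Two questions are not settled here. When the number of labels is fixed, our upper bound uses thinning, and we have not shown that the unmodified method has the same constant. For $n<m/2$, we have also not found the exact constant for learners that predict outside the range of $K$.

## Appendix

This appendix proves Lemma 5.1. The code is drawn at random, at a rate slightly above the capacity of the Gaussian channel. The argument is a form of Wyner's soft covering [16]. The behavior of the posterior mean for such codes is studied in [11].

Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, and let $Z_0=\theta+G$. Let $\varphi$ and $p$ be the densities of $G$ and $Z_0$. Define
$$\Lambda(\theta,z)=\frac{\varphi(z-\theta)}{p(z)},\qquad\cos(\theta,z)=\frac{\theta^Tz}{\|z\|},\qquad\pi(u)=\mathbf P(\theta^Te_1\ge u).$$
Put $t=1/\sqrt2$, and fix $0<\zeta<\epsilon/5$ with $t+3\zeta<1$. All limits are as $d\to\infty$. We use three facts.

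First, the density of $\theta^Te_1$ is proportional to $(1-u^2)^{(d-3)/2}$. Hence $d^{-1}\ln\pi(u)\to\frac12\ln(1-u^2)$ for $0<u<1$. With $Q=\lceil1/\pi(t+2\zeta)\rceil$, this gives
$$Q\,\pi(t+\zeta)\to\infty,\qquad Q\,\pi(t+3\zeta)\to0.\tag{15}$$

Second, $\|Z_0\|\to\sqrt2$ and $\cos(\theta,Z_0)\to t$ in mean square. By rotational symmetry, $\mathbf E[\theta\mid Z_0]=\mathbf E[\cos(\theta,Z_0)\mid Z_0]\,Z_0/\|Z_0\|$. Therefore
$$\mathbf E\big\|\mathbf E[\theta\mid Z_0]-Z_0/2\big\|\to0.\tag{16}$$

Third, for fixed $z$, the function $\Lambda(\cdot,z)$ has mean $1$ on the sphere and increases with $\cos(\theta,z)$. So $\Lambda\le1/\pi(t+\zeta)$ on the set $A=\{(\theta,z):\cos(\theta,z)\le t+\zeta\}$.

Now draw $\theta_1,\dots,\theta_Q$ independently and uniformly from the sphere. For a fixed code, Bayes' formula gives
$$\mathbf E\big\|\mathbf E[\theta_J\mid Z]-Z/2\big\|=\int\Big\|\frac1Q\sum_{l=1}^Q\Lambda(\theta_l,z)(\theta_l-z/2)\Big\|\,p(z)\,dz.\tag{17}$$
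For fixed $z$, the summands are i.i.d. with mean $\mathbf E[\theta\mid Z_0=z]-z/2$. By (16), this mean contributes $o(1)$ to the average of (17) over codes. Split each summand according to whether $(\theta_l,z)\in A$, and center both parts. The part outside $A$ contributes at most
$$2\,\mathbf E\big[\|\theta-Z_0/2\|\,1_{(\theta,Z_0)\notin A}\big]\to0.$$
By independence and the Cauchy–Schwarz inequality, the part inside $A$ contributes at most
$$\left(\frac{\mathbf E\|\theta-Z_0/2\|^2}{Q\,\pi(t+\zeta)}\right)^{1/2}\to0.$$
Here we used (15) and $\mathbf E\|\theta-Z_0/2\|^2=1/2$. Thus the average of (17) over codes tends to $0$.

Under the random code, $(\theta_J,Z)$ has the law of $(\theta,Z_0)$, and the other codewords are independent of $Z$. The probability that some codeword has $|\cos(\theta_l,Z)|>t+3\zeta$ is therefore at most $2Q\pi(t+3\zeta)+o(1)$, which tends to $0$. Since $h(Z)\le\|Z\|$, the average over codes of $\mathbf E\max(h(Z)-1,0)$ is at most $3\sqrt2\,\zeta+o(1)$.

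For large $d$, the sum of this quantity and (17) has average less than $\epsilon$. Both are nonnegative, and the code spans $\mathbb R^d$ almost surely because $Q\ge d$. Hence some code has all the required properties. ■
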